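\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{property}{Property}
\DeclareMathOperator{\NSW}{NSW}
\DeclareMathOperator{\lcm}{lcm}

\title{A Short Proof of the APX-Hardness of Nash Welfare\\ under Ternary Additive Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the allocation of indivisible goods among additive agents whose item values all lie in a fixed set $\{a,b,c\}$. Fitzsimmons, Viswanathan and Zick proved that maximizing Nash welfare is APX-hard for all integers $0\le a<b<c$. Their proof uses two reductions, three ranges of the values, and a long sequence of exchange arguments. We prove the same theorem with one reduction from bounded 3-dimensional matching, with no case distinction on the values and no exchange arguments. The idea is to choose the number of copies of each item so that a perfect matching gives every agent utility exactly $\lcm(b,c)$. The gap then follows from a divisibility argument and the inequality $\ln t\le t-1$. The same instance shows that maximizing egalitarian welfare is APX-hard for the same values.
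\end{abstract}

\section{Introduction}

A standard way to divide indivisible goods fairly is to maximize the \emph{Nash welfare}, the geometric mean of the agents' utilities. For general additive valuations this is APX-hard~\cite{Lee}. It can become easy when agents choose from only two values: there are efficient algorithms for the values $\{0,1\}$~\cite{BKV}, and for $\{1,c\}$ and $\{2,c\}$ with $c$ a positive integer~\cite{Akrami1,Akrami2}.

Fitzsimmons, Viswanathan and Zick~\cite{FVZ} showed that a third value always makes the problem hard: it is APX-hard for all integers $0\le a<b<c$. Their statement treats all values alike, but its proof does not. For $c\le 2b$ they reduce from a restricted form of 3SAT, and analyze $b^2\ge ac$ and $b^2<ac$ separately. For $c>2b$ they reduce from vertex cover. In each range they work out the shape of an optimal allocation by moving items between agents. This leads to our question:

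\begin{quote}
\emph{Is there one short argument that gives hardness for all integers $0\le a<b<c$?}
\end{quote}

\subsection{Our Results}

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
 & Theorems 3.1 and 3.4 of \cite{FVZ} & This paper\\
\midrule
Gap theorems cited & 2 & 1\\
Constructions & 2 & 1\\
Ranges of $(a,b,c)$ analyzed & 3 & 1\\
Structure of optimal allocations & 12 properties and a three-part lemma & not needed\\
\bottomrule
\end{tabular}
\caption{Two proofs that maximizing Nash welfare is APX-hard for all integers $0\le a<b<c$.}
\label{tab:compare}
\end{table}

We give such an argument (Theorem~\ref{thm:mnw}); Table~\ref{tab:compare} compares it with the original. The only outside result we use is Petrank's gap theorem for bounded 3-dimensional matching~\cite{Petrank}. It replaces the gap theorems for 3SAT and vertex cover used in~\cite{FVZ}.

The cases in~\cite{FVZ} arise because the intended allocation gives utility $c$ to some agents and $2b$ or $3b$ to others. With unequal utilities, it may pay to move an item to a poorer agent who values it less, and whether it does depends on $a$, $b$ and $c$. Our intended allocation gives everyone the same utility $L=\lcm(b,c)$, and gives each item to an agent who values it most. It is therefore optimal by the AM--GM inequality. Since utilities are integers, each agent who departs from this pattern lowers the AM--GM bound on the product of utilities by a constant factor. It then suffices to count such agents.

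Two further results of~\cite{FVZ} follow in a few lines each. Maximizing Nash welfare is APX-hard for two coprime integer values $3\le b<c$ (Proposition~\ref{prop:two}; see also~\cite{Akrami1}), and maximizing egalitarian welfare is APX-hard for all integers $0\le a<b<c$ (Theorem~\ref{thm:mew}).

The statements are known, and our contribution is the proof. Our inapproximability factor for Nash welfare is $1+\Omega(1/L^2)$, a constant for each fixed set of values. We do not recover the numerical factors of~\cite{FVZ}, such as $1.00013$ for $\{0,1,3\}$, and we do not treat that paper's section on mixed manna and submodular valuations.

\subsection{Additional Related Work}

Our construction is a weighted version of the reduction of Lenstra, Shmoys and Tardos~\cite{LST} for scheduling on unrelated machines. For $b=1$ and $c=2$, our agents and items are exactly their machines and jobs. Bez\'akov\'a and Dani~\cite{BD} adapted that reduction to egalitarian welfare. Azar, Epstein, Richter and Woeginger~\cite{AERW} combined a reduction of this type with Petrank's theorem to prove APX-hardness of minimizing the $\ell_p$ norm of machine loads for $p>1$. Our proof follows the same plan, with a concave objective in place of a convex one.

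The idea of a common target utility, enforced by averaging and divisibility, comes from the NP-hardness proof of Akrami et al.~\cite{Akrami1,Akrami2} for two coprime values, both at least $3$. Vu, Nguyen, Elbassioni and Rothe~\cite{VNER} recently applied it to egalitarian welfare for the same pairs of values. What we add is that this idea, placed inside the construction of~\cite{LST}, handles all triples of values at once, and that a per-agent estimate then gives a constant gap.

Before~\cite{FVZ}, hardness of Nash welfare for particular triples of values was shown by Garg, Hoefer and Mehlhorn~\cite{GHM}, Amanatidis et al.~\cite{Amanatidis}, and Garg and Murhekar~\cite{GM}.

\section{Preliminaries}

An instance consists of a set $N$ of $n$ \emph{agents}, a set $O$ of \emph{items}, and a value $v_i(o)$ for each agent $i$ and item $o$. Valuations are additive: $v_i(S)=\sum_{o\in S}v_i(o)$. Following~\cite{FVZ}, we speak of \emph{$A$-valuations} when every $v_i(o)$ lies in $A$, a fixed set of integers that is not part of the input. An \emph{allocation} $X=(X_i)_{i\in N}$ partitions $O$ into possibly empty bundles, and gives agent $i$ the \emph{utility} $v_i(X_i)$.

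\subsection{Fairness Objectives}

\noindent\textbf{Max Nash Welfare (MNW):} for non-negative values, an MNW allocation maximizes
\[
\NSW(X)=\Big(\prod_{i\in N}v_i(X_i)\Big)^{1/n}.
\]

\noindent\textbf{Max Egalitarian Welfare (MEW):} an MEW allocation maximizes $\min_{i\in N}v_i(X_i)$.

\subsection{Approximation and APX-hardness}

As in~\cite{FVZ}, we establish APX-hardness by exhibiting a constant gap. That is, for some constant $\alpha>1$, we show that it is NP-hard to distinguish instances with optimum at least a threshold $L>0$ from instances with optimum at most $L/\alpha$. No polynomial-time algorithm then approximates the optimum within a factor smaller than $\alpha$, unless $\mathrm{P}=\mathrm{NP}$.

\section{The All Goods Case: \texorpdfstring{$0\le a<b<c$}{0<=a<b<c}}\label{sec:goods}

The following statement is the union of Theorems 3.1 and 3.4 of~\cite{FVZ}.

\begin{theorem}\label{thm:mnw}
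For all integers $0\le a<b<c$, maximizing Nash welfare under $\{a,b,c\}$-valuations is APX-hard.
\end{theorem}

We reduce from \emph{3-dimensional matching} (3DM). An instance consists of disjoint sets $U_1,U_2,U_3$ of $q$ \emph{elements} each, and a set of \emph{triples} $T\subseteq U_1\times U_2\times U_3$. A \emph{matching} is a set of pairwise disjoint triples of $T$, and it is \emph{perfect} if it has size $q$.

\begin{lemma}[Petrank~\cite{Petrank}]\label{lem:3dm}
There are constants $\epsilon>0$ and $B$ such that, for 3DM instances in which every element lies in at least one and at most $B$ triples, it is NP-hard to distinguish those that have a perfect matching from those in which every matching has size at most $(1-\epsilon)q$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:mnw}]
Take an instance as in Lemma~\ref{lem:3dm}. Let $n=|T|\le Bq$, and let $d(x)$ be the number of triples containing $x\in U_1$. Set $L=\lcm(b,c)$. Since $L\ge c>b$, the integer $L/b$ is at least $2$.

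\begin{description}
\item[Items:] The items are copies of elements. For the analysis, we give each item a \emph{price}.
\begin{itemize}
\item Each $x\in U_1$ has $(d(x)-1)L/c$ copies, each of price $c$.
\item Each $y\in U_2$ has one copy, of price $b$.
\item Each $z\in U_3$ has $L/b-1\ge 1$ copies, each of price $b$.
\end{itemize}
\item[Agents:] The agents are the $n$ triples. Agent $(x,y,z)$ values the copies of $x$, $y$ and $z$ at their price. She values every other item at $a$, which is strictly below its price.
\end{description}

The prices sum to $(n-q)L+qb+q(L-b)=nL$. In particular there are at most $nL$ items, so the construction takes polynomial time. Given an allocation $X$, write $u_i$ for the utility of agent $i$ and $p_i$ for the total price of her bundle. These are integers, and
\begin{equation}\label{eq:budget}
u_i\le p_i\quad\text{for all } i\in N,\qquad\qquad \sum_{i\in N}p_i=nL.
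\end{equation}
Call agent $i$ \emph{tight} if $u_i=p_i=L$. A tight agent holds only copies of her own three elements.

\medskip
\noindent($\Longrightarrow$) Suppose that $M$ is a perfect matching. Give each agent $(x,y,z)\in M$ all copies of $y$ and $z$, which are $L/b$ items in total. Each $x\in U_1$ lies in exactly $d(x)-1$ triples outside $M$; give each of them $L/c$ copies of $x$. Every item is allocated once and every agent has utility $L$, so the Nash welfare is $L$.

\medskip
\noindent($\Longleftarrow$) Suppose that every matching has size at most $(1-\epsilon)q$. Let $X$ be any allocation, and let $k$ be the number of agents who are not tight.

\begin{property}\label{p:count}
$k\ge\epsilon q$.
\end{property}

\begin{proof}
Each agent contains just one element of $U_1$, so at least $q-k$ elements $x\in U_1$ lie only in tight agents. Fix such an $x$. Its $d(x)$ agents hold items of total price $d(x)L$, while the copies of $x$ have total price only $(d(x)-1)L$. So one of these agents, say $(x,y,z)$, holds $s\ge1$ items of price $b$. If she also holds $r$ items of price $c$, then
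\[
sb=L-rc
\]
is a positive common multiple of $b$ and $c$. Hence $s\ge L/b$. As she is tight, these $s$ items are copies of $y$ and $z$, so she holds \emph{all} copies of $y$ and $z$.

Choose one such agent for each such $x$. The chosen agents have distinct elements in $U_1$. No two of them share an element of $U_2\cup U_3$, since that element has a copy and both would hold it. They therefore form a matching, and $q-k\le(1-\epsilon)q$.
\end{proof}

\begin{property}\label{p:loss}
$\NSW(X)\le L\,e^{-\delta k/n}$, where $\delta>0$ depends only on $L$.
\end{property}

\begin{proof}
We may assume that every $u_i$ is positive, as otherwise $\NSW(X)=0$. The function $g(t)=t-1-\ln t$ is strictly decreasing on $(0,1]$, strictly increasing on $[1,\infty)$, and zero at $1$. Since $L\ge2$, we can set
\[
\delta=\min\big\{1/L,\ g(1-1/L),\ g(1+1/L)\big\}>0 .
\]
By~\eqref{eq:budget} we have $\sum_i(p_i/L-1)=0$, and so
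\[
n\ln\frac{L}{\NSW(X)}
=\sum_{i\in N}\Big(\frac{p_i}{L}-1-\ln\frac{u_i}{L}\Big)
=\sum_{i\in N}\Big(\frac{p_i-u_i}{L}+g\Big(\frac{u_i}{L}\Big)\Big).
\]
In the last sum, both terms of each summand are non-negative. If agent $i$ is not tight, integrality gives $p_i-u_i\ge1$ or $|u_i-L|\ge1$, so her summand is at least $\delta$. The sum is thus at least $\delta k$.
\end{proof}

Since $n\le Bq$, the two properties give $\NSW(X)\le L\,e^{-\delta\epsilon/B}$ for every allocation $X$. By Lemma~\ref{lem:3dm}, it is NP-hard to distinguish optimal Nash welfare at least $L$ from optimal Nash welfare at most $L/\alpha$, for the constant $\alpha=e^{\delta\epsilon/B}>1$.
\end{proof}

To see how the gap depends on the values, note that $g(1\pm h)=\int_0^h \frac{t}{1\pm t}\,dt\ge h^2/3$ for $0\le h\le 1/2$. Hence $\delta\ge 1/(3L^2)$ and $\alpha\ge 1+\epsilon/(3BL^2)$.

The proof of Property~\ref{p:loss} uses only~\eqref{eq:budget}, the bound $L\ge2$, and the fact that $L$, $u_i$ and $p_i$ are non-negative integers. It therefore also applies to a variant of the two-value construction of Akrami et al.~\cite{Akrami1}. The case $b=3$ of the next statement is Proposition~3.7 of~\cite{FVZ}, where the other cases are credited to~\cite{Akrami1}.

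\begin{proposition}\label{prop:two}
For all coprime integers $3\le b<c$, maximizing Nash welfare under $\{b,c\}$-valuations is APX-hard.
\end{proposition}

Property~\ref{p:count} alone gives the result of~\cite{FVZ} on egalitarian welfare for goods, which is proved there by a further reduction with three cases.

\begin{theorem}\label{thm:mew}
For all integers $0\le a<b<c$, maximizing egalitarian welfare under $\{a,b,c\}$-valuations is APX-hard. For integers $a<0<b<c$, it is NP-hard.
\end{theorem}

Both proofs are in Appendix~\ref{app:other}. Neither is needed for Theorem~\ref{thm:mnw}.

\section{Conclusions and Future Work}

One reduction shows that Nash welfare and egalitarian welfare are APX-hard to maximize for any three distinct non-negative integer values. The two larger values determine how many copies of each item to make. The smallest value serves only to ensure that a misplaced item loses at least one unit of utility.

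Our gap shrinks as $\lcm(b,c)$ grows, whereas the Nash welfare gaps for three values in~\cite{FVZ} depend continuously on the ratios of the values. It would be interesting to determine the best achievable approximation ratio as a function of $a/b$ and $b/c$.

\appendix

\section{Remaining Proofs from Section~\ref{sec:goods}}\label{app:other}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Take an instance as in Lemma~\ref{lem:3dm}, so that $q\le n=|T|\le Bq$, and let $L=\lcm(b,c)=bc$. Create one copy of each element of $U_1\cup U_2$ and $b-2\ge1$ copies of each element of $U_3$, all of price $c$. Add $c(n-q)$ \emph{filler} items of price $b$. The agents are the triples. Each values the $b$ copies of her own elements at $c$, and every other item at $b$. The prices sum to $qbc+(n-q)bc=nL$, so~\eqref{eq:budget} holds. Define tight agents as before.

($\Longrightarrow$) Given a perfect matching, give each of its agents the $b$ copies of her elements, and give each other agent $c$ fillers. Every utility equals $L$.

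($\Longleftarrow$) Suppose that every matching has size at most $(1-\epsilon)q$, and let $X$ be any allocation. A tight agent holds only fillers and copies of her own elements. If she holds $r$ fillers and $s\ge1$ copies, then $sc=L-rb$ is a positive common multiple of $b$ and $c$, so she holds all $b$ copies of her elements. Tight agents of this kind form a matching, so there are at most $(1-\epsilon)q$ of them. Every other tight agent holds exactly $c$ fillers, so there are at most $n-q$ of those. Hence at least $\epsilon q$ agents are not tight, and the argument of Property~\ref{p:loss} gives $\NSW(X)\le L\,e^{-\delta\epsilon/B}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mew}]
Use the instance from the proof of Theorem~\ref{thm:mnw}. The construction, \eqref{eq:budget} and Property~\ref{p:count} require only $a<b$ and $0<b<c$. A perfect matching yields egalitarian welfare $L$. Conversely, if every utility is at least $L$, then~\eqref{eq:budget} forces every agent to be tight. Property~\ref{p:count} rules this out when every matching has size at most $(1-\epsilon)q$. Since utilities are integers, it is NP-hard to distinguish optimal egalitarian welfare at least $L$ from optimal egalitarian welfare at most $L-1$.
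\end{proof}

\end{document}
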